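# LIMIT DISTRIBUTIONS OF ANALYTIC STOCHASTIC PROGRAMS WITHOUT NONDEGENERACY CONDITIONS

Claude

*Autonomous unpublished manuscript*

We consider stochastic programs with a compact subanalytic parameter set and an integrand which is analytic in the parameter, with a square integrable bound on a complex neighbourhood of that set. The objective (lower semicontinuous) and the constraints (closed) may depend subanalytically on expected values, and ties are broken lexicographically. We prove that the sample solution of every such program has a limit distribution. In a fixed orthonormal basis, each coordinate either is constant with probability tending to one or converges in distribution after centring and multiplication by a rational power of the sample size. The joint limit of the latter coordinates is not carried by a hyperplane. The same holds for optimal values, least-norm Lagrange multipliers and test statistics of likelihood ratio type. No constraint qualification, second-order condition, uniqueness of the solution, identifiability or nonsingularity of a covariance matrix is assumed. The conclusion fails for constraints that are only infinitely differentiable.

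*AMS subject classifications.* 62F12, 90C15, 32B20.

*Key words and phrases.* Stochastic programming, M-estimators, singular models, mixed rates of convergence, subanalytic sets, Lagrange multipliers.

## 1. Introduction

Let $z_1,z_2,\dots$ be independent copies of a random element $z$ of a space $\mathcal Z$, let $S\subset\mathbb R^k$ and let $f:\mathcal Z\times S\to\mathbb R^q$. Write

$$\varphi(v)=E\{f(z,v)\},\qquad \psi_n(v)=n^{-1}\sum_{i=1}^n f(z_i,v).$$

Given a function $\Phi:S\times\mathbb R^q\to\mathbb R$, we consider the program

$$(\mathcal P_0)\qquad \text{minimize } \Phi(v,\varphi(v))\ \text{ subject to } v\in S$$

and its sample version

$$(\mathcal P_n)\qquad \text{minimize } \Phi(v,\psi_n(v))\ \text{ subject to } v\in S.$$

The case $q=1$, $\Phi(v,w)=w$, which we call the *ordinary* program, is constrained M-estimation. Other choices of $\Phi$ give expected value constraints and moment estimators. The question is whether a solution $\bar v_n$ of $(\mathcal P_n)$, suitably normalized, has a limit distribution.

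Shapiro (1989) answered this question for ordinary programs with smooth equality and inequality constraints. He assumed a unique true solution, the Mangasarian–Fromovitz condition, a second-order sufficient condition and unique solvability of an auxiliary problem. The rate is then $n^{1/2}$ and the limit need not be normal. Later work admits more general constraints and losses, under other conditions on the local geometry; see Shapiro (1991), King and Rockafellar (1993), Geyer (1994), Bonnans and Shapiro (2000), Davis, Drusvyatskiy and Jiang (2024) and Brunel (2025). For semialgebraic programs such conditions hold after a generic linear perturbation [Drusvyatskiy, Ioffe and Lewis (2016)]. They can fail for the program actually at hand, and in overparameterized statistical models they fail by design.

Degenerate problems have mostly been treated one class at a time. Examples are information matrices of corank one [Rotnitzky, Cox, Bottai and Robins (2000)], finite mixtures [Ho and Nguyen (2019)], random linear programs [Klatt, Munk and Zemel (2022)] and convex problems on the line [Ferger (2025)]. Radchenko (2008) gives a general theorem on mixed rates, in which a suitable expansion of the criterion is a hypothesis. Yang and Yuan (2026) relate the regret in linear problems to the local growth of a support function.

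The closest results are those of Drton (2009) and Watanabe (2009). Drton showed that, for likelihood ratio tests with nonsingular information, semialgebraic hypotheses need no constraint qualification. Watanabe used resolution of singularities to find the limits of the training and generalization errors of maximum likelihood in correctly specified analytic models. To our knowledge, no existing theorem gives a rate and a nondegenerate limit for every parameter of a general analytic program.

We prove such a theorem. Let $S$ be compact and subanalytic, let $\Phi$ be lower semicontinuous and subanalytic, and let $f(z,\cdot)$ be analytic with a square integrable bound near $S$ in $\mathbb C^k$. Break ties lexicographically. Then every subanalytic function of $(\bar v_n,\psi_n(\bar v_n))$ either is constant with probability tending to one or has a nondegenerate limit distribution at a rational power rate. For vector statistics, a fixed rotation separates the different rates and produces a limit which is not carried by a hyperplane.

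If the random function $f(z,\cdot)$ ranges over a finite-dimensional space, this follows rather directly from Puiseux expansions. In general it does not range over such a space, and the limit can depend on a whole Gaussian process, as happens when a parameter is unidentified [Davies (1977)]. Two arguments overcome this difficulty. A fixed point argument shows that a small perturbation of the process has *exactly* the same effect on the solution as a small finite-dimensional perturbation. A volume-preserving change of variables shows that only finitely many rates can occur.

Section 2 contains the assumptions and two preliminary results. The main theorems are stated and proved in Section 3, and Section 4 gives applications and limitations. We write $\Rightarrow$ for convergence in distribution, $\operatorname{Leb}$ for Lebesgue measure and $J^i\psi(v)$ for the vector of all partial derivatives of $\psi$ at $v$ of orders $0,\dots,i$.

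## 2. Regularity conditions and preliminary results

Throughout, *subanalytic* means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. A map is subanalytic if its graph is. The class contains all semialgebraic sets. It also contains every subset of a compact box defined by finitely many equations and inequalities that are analytic near the box. The restriction of an analytic function to a compact subanalytic subset of its domain is subanalytic.

We use the following facts. See van den Dries and Miller (1996) and, for (S4), Miller (1994).

**(S1)** A set or map described by a first-order formula in subanalytic data is subanalytic. This applies to limits, derivatives, tangent spaces and lexicographic minima.

**(S2)** A subanalytic set can be partitioned into finitely many subanalytic analytic submanifolds, called *cells*, on each of which finitely many given subanalytic maps are analytic. In particular, a subanalytic map on $\mathbb R^m$ is analytic outside a closed null set. A subanalytic subset of $\mathbb R^m$ either has an interior point or has a null closure.

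**(S3)** The members of a subanalytic family of sets have a bounded number of connected components.

**(S4)** If $g:(0,1)\times\mathbb R^m\to\mathbb R$ is subanalytic, there is a finite set $Q$ of rational numbers with the following property. For every $y$, either $g(t,y)=0$ for all small $t$, or $g(t,y)\sim ct^r$ as $t\downarrow0$ for some $c\ne0$ and $r\in Q$.

**ASSUMPTION A.1.** The set $S$ is nonempty, compact and subanalytic.

**ASSUMPTION A.2.** There is a bounded open set $\Omega\subset\mathbb C^k$ containing $S$ such that each $f(z,\cdot)$ extends to a holomorphic map $\Omega\to\mathbb C^q$ which is real on $\Omega\cap\mathbb R^k$. The extension is measurable in $z$, and

$$E\Big\{\sup_{v\in\Omega}\|f(z,v)\|^2\Big\}<\infty .$$

**ASSUMPTION A.3.** The function $\Phi$ is lower semicontinuous and subanalytic.

Under these assumptions the optimal set of $(\mathcal P_n)$ is nonempty and compact. We define $\bar v_n$ to be its lexicographically smallest point. Some tie-breaking rule is unavoidable, since a selection which alternates with $n$ between two points having the same loss has no limit.

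A constraint $(v,\psi_n(v))\in D$, with $D$ closed and subanalytic, is included by replacing $\Phi$ with the function equal to $\Phi/(1+|\Phi|)$ on $D$ and to $1$ off $D$. If the sample constraint cannot be met, $\bar v_n$ is then the first point of $S$.

Consider the real Hilbert space of square integrable holomorphic maps $\Omega\to\mathbb C^q$ that are real on $\Omega\cap\mathbb R^k$. Values and derivatives at points of $\Omega$ depend continuously on an element of this space. By Assumption A.2, $f(z,\cdot)$ is a random element of it, with mean $\varphi$ and finite second moment.

Let $e_1,e_2,\dots$ be orthonormal eigenvectors of the covariance operator belonging to its positive eigenvalues $\lambda_1,\lambda_2,\dots$, and let $\mathcal H$ be their closed span. We suppose that $\mathcal H\neq\{0\}$, since otherwise nothing is random. By the central limit theorem in Hilbert space,

$$\xi_n=n^{1/2}(\psi_n-\varphi)\ \Rightarrow\ \xi=\sum_i\lambda_i^{1/2}N_ie_i\quad\text{in }\mathcal H,$$

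where the $N_i$ are independent standard normal variables. The law $\gamma$ of $\xi$ gives positive mass to every nonempty open subset of $\mathcal H$.

For $h\in\mathcal H$, let $\bar v(h)$ be the point of $S$ which lexicographically minimizes the vector

$$\big(\Phi(v,\varphi(v)+h(v)),\,v_1,\dots,v_k\big),\tag{2.1}$$

and put $\pi(h)=\big(\bar v(h),(\varphi+h)(\bar v(h))\big)$. The map $\pi$ is Borel measurable, being obtained by finitely many successive minimizations over compact sets. By (S1), its restriction to any finite-dimensional affine subspace of $\mathcal H$ is subanalytic. Moreover,

$$(\bar v_n,\psi_n(\bar v_n))=\pi(n^{-1/2}\xi_n).\tag{2.2}$$

For $y\in\mathbb R^m$ we write $e_y=\sum_{i\le m}y_ie_i$. The first proposition says that finitely many eigenvectors interpolate every element of $\mathcal H$ at any two points, with a bound that does not deteriorate when the points merge or approach a singularity. The Noetherian property is used for a related purpose by Watanabe (2009), and the use of pairs of points recalls Pham and Teissier (1969).

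**PROPOSITION 2.1.** *Suppose that Assumptions A.1 and A.2 hold. There are an integer $m$ and a constant $C$ such that, for all $h\in\mathcal H$ and $v,v'\in S$, some $a\in\mathbb R^m$ satisfies*

$$\|a\|\le C\|h\|,\qquad J^{k+2}e_a(v)=J^{k+2}h(v),\qquad J^{k+2}e_a(v')=J^{k+2}h(v').$$

**PROOF.** For $p=(v,v',\mu)$ let $F_h(p)$ be the scalar product of $\mu$ with $(J^{k+2}h(v),J^{k+2}h(v'))$. This is analytic in $p$, and linear and continuous in $h$. Let $X$ be the compact set of points $p$ with $v,v'\in S$ and $\|\mu\|=1$.

Fix $p_0\in X$. The ring of germs of real analytic functions at $p_0$ is Noetherian. Hence the ideal generated by all the $F_h$ is generated by finitely many of them, say $F_{h_1},\dots,F_{h_l}$. Put $N=(\sum_jF_{h_j}^2)^{1/2}$. The sets

$$\{h\in\mathcal H:\ |F_h(p)|\le iN(p)\text{ for all }p\in X\text{ with }\|p-p_0\|<1/i\},\qquad i=1,2,\dots,$$

are closed, convex and symmetric, and they cover $\mathcal H$. By Baire's theorem one of them contains a ball centred at $0$. Covering $X$ by finitely many neighbourhoods and pooling the generators, we obtain $h_1,\dots,h_l$ and $C_1$ such that

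$$|F_h|\le C_1\|h\|N\quad\text{on }X,\qquad h\in\mathcal H.\tag{2.3}$$

Choose $m$ so large that the projection $h_j'$ of each $h_j$ on the span of $e_1,\dots,e_m$ satisfies $\|h_j-h_j'\|\le(2C_1l^{1/2})^{-1}$. Applying (2.3) to $h_j-h_j'$ gives $N\le(\sum_jF_{h_j'}^2)^{1/2}+N/2$. Consequently, for some $C$,

$$|F_h|\le C\|h\|\Big(\sum_{i\le m}F_{e_i}^2\Big)^{1/2}\quad\text{on }X.$$

By homogeneity this holds for all $\mu$. Thus, for fixed $v,v'$ and $h$, the rule $(F_{e_i}(p))_{i\le m}\mapsto F_h(p)$ defines a linear functional of norm at most $C\|h\|$ on a subspace of $\mathbb R^m$. The vector $a$ which represents it has the required properties. $\square$

The numbers $m$ and $C$ are fixed from now on. The first $m$ coordinates of $\xi$ have a density and are independent of the others. Fubini's theorem therefore gives the following rule.

**(F)** A Borel set $B\subset\mathcal H$ is $\gamma$-null if $\operatorname{Leb}\{y\in\mathbb R^m:h+e_y\in B\}=0$ for every $h\in\mathcal H$.

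**PROPOSITION 2.2.** *Let $g:(0,1)\times\mathbb R^m\to\mathbb R$ be subanalytic. For all $y$ outside a closed null set, $g(t,y')$ has a limit in $[-\infty,\infty]$ as $(t,y')\to(0,y)$.*

**PROOF.** Replacing $g$ by $g/(1+|g|)$, we may suppose that $g$ is bounded. By (S4), $g_0(y)=\lim_{t\downarrow0}g(t,y)$ exists for every $y$. For $j=1,2,\dots$ put

$$\tau_j(y)=\sup\{s\le1:\ |g(t,y)-g_0(y)|\le1/j\text{ for all }t<s\}>0 .$$

The joint limit exists at every $y$ where $g_0$ and all the $\tau_j$ are continuous. These functions are subanalytic, so by (S2) this is almost every $y$. The set where the joint limit does not exist is subanalytic and null, and hence has a null closure. $\square$

## 3. Limit theorems

For a map $\ell$ defined on $S\times\mathbb R^q$ we write

$$\ell_n=\ell(\bar v_n,\psi_n(\bar v_n)).$$

**THEOREM 3.1.** *Suppose that Assumptions A.1–A.3 hold and let $\ell$ be a real-valued subanalytic function. Then exactly one of the following alternatives holds.*

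*(i) For $\gamma$-almost every $h$, $\ell(\pi(th))=0$ for all small $t>0$. In this case $\ell_n=0$ with probability tending to $1$.*

*(ii) There is a rational number $\alpha$ such that the limit*

$$c(h)=\lim_{t\downarrow0}t^{-2\alpha}\ell(\pi(th))\tag{3.1}$$

*exists and is finite for $\gamma$-almost every $h$, and $P\{c(\xi)\ne0\}>0$. In this case*

$$(\xi_n,\ n^{\alpha}\ell_n)\Rightarrow(\xi,\ c(\xi)).\tag{3.2}$$

*If $\alpha\neq0$, the distribution of $c(\xi)$ is absolutely continuous on $\mathbb R\setminus\{0\}$, and in particular is nondegenerate.*

Since the limit in (3.2) is a function of $\xi$, the convergence holds jointly for any finite number of statistics. The next theorem supplies the centring and resolves all directions at once.

**THEOREM 3.2.** *Suppose that Assumptions A.1–A.3 hold and let $\ell$ be a subanalytic map with values in $\mathbb R^p$. Then there are a vector $b\in\mathbb R^p$, an orthonormal basis $a_1,\dots,a_p$, an integer $0\le d\le p$ and rational numbers $\alpha_1\le\dots\le\alpha_d$ such that*

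$$\big(n^{\alpha_1}a_1'(\ell_n-b),\ \dots,\ n^{\alpha_d}a_d'(\ell_n-b)\big)\Rightarrow\nu,$$

*where $\nu$ is not carried by any affine hyperplane of $\mathbb R^d$. For $j>d$, $a_j'(\ell_n-b)=0$ with probability tending to $1$. If $\ell_n$ converges in probability to a constant vector, then $b$ is that vector and all the $\alpha_j$ are positive.*

The choice $\ell(v,w)=v$ gives the limit distribution of $\bar v_n$ itself. An exponent $0$ indicates a parameter whose limit is random. Negative exponents can occur for unbounded statistics such as Lagrange multipliers.

The proofs rest on three lemmas, in all of which Assumptions A.1–A.3 are in force. The first replaces an arbitrary small perturbation by a finite-dimensional one.

**LEMMA 3.1.** *Let $t>0$, $h,\eta\in\mathcal H$ and $\delta\ge C\|\eta\|$. Suppose that $v(y)=\bar v(t(h+e_y))$ is continuous on the ball $\|y\|\le\delta$. Then for some $y$ in this ball,*

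$$\pi(t(h+\eta))=\pi(t(h+e_y)).$$

**PROOF.** Let $\hat v=\bar v(t(h+\eta))$. For $\|y\|\le\delta$ put

$$A(y)=\{a:\ \|a\|\le\delta,\ e_a(\hat v)=\eta(\hat v),\ e_a(v(y))=\eta(v(y))\}.$$

These sets are convex, and they are nonempty by Proposition 2.1. The correspondence $A$ has a closed graph because $v(\cdot)$ is continuous. By Kakutani's theorem there is a point $y\in A(y)$.

For this $y$, the functions $\varphi+t(h+\eta)$ and $\varphi+t(h+e_y)$ agree at both $\hat v$ and $v(y)$. The two programs therefore assign the same vector (2.1) to $\hat v$, and the same vector to $v(y)$. One program ranks $\hat v$ first and the other ranks $v(y)$ first. Hence $\hat v=v(y)$, and the function values at this point agree as well. $\square$

For a real subanalytic function $\ell$ and a rational number $\rho$, let $G(\ell,\rho)$ be the set of $h\in\mathcal H$ for which the joint limit

$$c_\rho(h)=\lim_{(t,h')\to(0,h)}t^{-\rho}\ell(\pi(th'))$$

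exists in $[-\infty,\infty]$. Here $t>0$, and $h'$ ranges over all of $\mathcal H$.

**LEMMA 3.2.** *The set $G(\ell,\rho)$ is a Borel set of $\gamma$-measure one, invariant under multiplication by positive scalars. On it, $c_\rho$ is continuous and $c_\rho(sh)=s^\rho c_\rho(h)$ for $s>0$. Moreover,*

$$(\xi_n,\ n^{\rho/2}\ell_n)\Rightarrow(\xi,\ c_\rho(\xi))\quad\text{in }\mathcal H\times[-\infty,\infty].\tag{3.3}$$

**PROOF.** The upper and lower limits corresponding to $c_\rho$ are upper and lower semicontinuous in $h$, respectively. So $G(\ell,\rho)$ is a Borel set and $c_\rho$ is continuous on it. The statements about scaling follow from $t(sh')=(st)h'$.

Fix $h_0\in\mathcal H$. Call $y\in\mathbb R^m$ *stable* if the following two conditions hold.

(a) The function $t^{-\rho}\ell(\pi(t(h_0+e_{y'})))$ has a limit as $(t,y')\to(0,y)$.

(b) For all $(t,y')$ near $(0,y)$, the map $x\mapsto\bar v(t(h_0+e_x))$ is continuous at $y'$.

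By Proposition 2.2, (a) holds outside a closed null set. For (b), let $\chi(t,y')$ be the indicator that continuity fails. It is subanalytic, so it has a joint limit at $(0,y)$ for all $y$ outside a closed null set. By (S2), $\chi(t,\cdot)$ vanishes almost everywhere for each $t$, so the limit is $0$. Thus every $y$ outside a closed null set is stable.

Let $y$ be stable, let $h=h_0+e_y$ and let $(t_j,h_j)\to(0,h)$. By (b), Lemma 3.1 applies for large $j$ with $\eta=h_j-h$ and $\delta=C\|h_j-h\|$. It gives $y_j\to y$ with

$$\pi(t_jh_j)=\pi(t_j(h_0+e_{y_j})).$$

By (a), $h\in G(\ell,\rho)$. Rule (F) now shows that $G(\ell,\rho)$ has measure one. Finally, (3.3) follows from (2.2) and the extended continuous mapping theorem [van der Vaart (1998), Theorem 18.11]. $\square$

By (S4), each $h$ has a rational exponent of its own, unless $\ell(\pi(th))$ vanishes for small $t$. If infinitely many exponents occurred with positive probability, their infimum might not be attained and there would be no nondegenerate limit. The next lemma excludes this. Its proof combines a Thom–Boardman type stratification of jets with a comparison in the spirit of the Kac–Rice formula [see Adler and Taylor (2007)].

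**LEMMA 3.3.** *There is a subanalytic family of finite sets $K(y)\subset S\times\mathbb R^q$, $y\in\mathbb R^m$, of bounded cardinality, such that for all $h\in\mathcal H$, all $R>0$ and all Borel sets $A\subset S\times\mathbb R^q$,*

$$\operatorname{Leb}\{y:\ \|y\|\le R,\ \pi(h+e_y)\in A\}\ \le\ \int_{\|y\|\le R+C\|h\|}\#\big(K(y)\cap A\big)\,dy.\tag{3.4}$$

**PROOF.** *Step 1: conditions on jets.* For $0\le i\le k+2$ let $B_i(v)$ be the linear map $y\mapsto J^ie_y(v)$. Partition $S$ into finitely many cells $U$ on each of which every $B_i$ has constant rank. The set

$$\mathcal J_i(U)=\{(v,\ J^i\varphi(v)+B_i(v)y):\ v\in U,\ y\in\mathbb R^m\}$$

is subanalytic and is an analytic manifold. By Proposition 2.1, $J^ih(v)$ lies in the range of $B_i(v)$ for every $h\in\mathcal H$. Hence

$$(v,y)\mapsto\big(v,\ J^i(\varphi+h+e_y)(v)\big)$$

is a submersion of $U\times\mathbb R^m$ onto $\mathcal J_i(U)$. For a cell $M\subset\mathcal J_i(U)$, let $\Gamma(M,h)$ be the preimage of $M$. It is an analytic manifold, and its dimension, which we write as $m+d(M)$, does not depend on $h$. Put

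$$Z(M,h)=\{v\in U:\ (v,J^i(\varphi+h)(v))\in M\},$$

so that the slice of $\Gamma(M,h)$ at $y$ is $Z(M,h+e_y)$.

By Sard's theorem, almost every $y$ is a regular value of the projection $\Gamma(M,h)\to\mathbb R^m$. For such $y$ the slice is empty or is a manifold of dimension $d(M)$. With $\psi=\varphi+h+e_y$, its tangent space at $v$ consists of the vectors $\dot v$ for which

$$\big(\dot v,\ D(J^i\psi)(v)\,\dot v\big)\ \text{ is tangent to }M.\tag{3.5}$$

Condition (3.5) involves $\psi$ only through $J^{i+1}\psi(v)$.

*Step 2: the optimal solution is an isolated solution of a condition on jets.* Put $\Phi_0=\Phi$ and $\Phi_i=v_i$ for $1\le i\le k$. We construct finite families $\mathcal F_0,\dots,\mathcal F_{k+1}$, each consisting of disjoint cells, which do not depend on $h$.

Let $\mathcal F_0$ be a partition of the sets $\mathcal J_0(U)$ into cells on which $\Phi$ is analytic. Given $M\in\mathcal F_i$ with $M\subset\mathcal J_i(U)$ and $i\le k$, let $M^+$ consist of those points of $\mathcal J_{i+1}(U)$ which lie over $M$ and at which the differential of $\Phi_i|_M$ annihilates all tangent vectors of the form (3.5). This set is subanalytic by (S1). Partition each $M^+$ into cells, and let $\mathcal F_{i+1}$ be the family of all the resulting cells.

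Fix $h$, and let $y$ be a regular value for all cells of all these families. Write $\bar v=\bar v(h+e_y)$ and $Z(M)=Z(M,h+e_y)$. We claim that for each $i\le k+1$ there is $M_i\in\mathcal F_i$ such that $\bar v\in Z(M_i)$ and $\Phi_0,\dots,\Phi_{i-1}$ are locally constant on $Z(M_i)$. Here $\Phi_0$ is regarded as the function $v\mapsto\Phi(v,\psi(v))$.

The claim is clear for $i=0$. Suppose that it holds for some $i\le k$. By lexicographic optimality, $\bar v$ is a local minimizer of $\Phi_i$ on the manifold $Z(M_i)$. It is therefore a critical point, so $(\bar v,J^{i+1}\psi(\bar v))$ belongs to $M_i^+$, and hence to a cell $M_{i+1}\subset M_i^+$. The manifold $Z(M_{i+1})\subset Z(M_i)$ consists of critical points of $\Phi_i$ on $Z(M_i)$. Thus $\Phi_i$ is locally constant on it, which proves the claim.

All coordinates are locally constant on the nonempty manifold $Z(M_{k+1})$, so $d(M_{k+1})=0$. Let $\mathcal M=\{M\in\mathcal F_{k+1}:d(M)=0\}$. We have shown that, for every $h$ and almost every $y$,

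$$(\bar v(h+e_y),\,y)\in\Gamma(M,h)\quad\text{for some }M\in\mathcal M.\tag{3.6}$$

Define $K(y)$ as the set of points $(v,(\varphi+e_y)(v))$, where $v$ is an isolated point of $Z(M,e_y)$ for some $M\in\mathcal M$. This family is subanalytic, and it has bounded cardinality by (S3). The sets $Z(M,e_y)$, $M\in\mathcal M$, are disjoint, and for almost every $y$ all their points are isolated.

*Step 3: a volume-preserving map.* Fix $h$ and $M\in\mathcal M$, with $M\subset\mathcal J_{k+1}(U)$. For $v\in U$ let $a(v)$ be the solution of least norm of

$$B_{k+2}(v)a=J^{k+2}h(v).$$

It is analytic on $U$ because the rank is constant, and $\|a(v)\|\le C\|h\|$ by Proposition 2.1. The diffeomorphism

$$\Theta(v,y)=(v,\ y+a(v))$$

of $U\times\mathbb R^m$ carries $\Gamma(M,h)$ onto $\Gamma(M,0)$. Both manifolds have dimension $m$. We show that $\Theta$ preserves the restriction to them of the form $\omega=dy_1\wedge\dots\wedge dy_m$.

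Differentiate the identity $B_{k+1}(v)a(v)=J^{k+1}h(v)$ along $U$. Since $e_{a(v)}$ and $h$ have the same derivatives at $v$ up to order $k+2$, all that remains is

$$B_{k+1}(v)\,Da(v)\,\dot v=0.\tag{3.7}$$

Let $T$ be the tangent space of $\Gamma(M,h)$ at $(v,y)$. The manifold is invariant under adding to $y$ an element of $\ker B_{k+1}(v)$, so $T$ contains $\{0\}\times\ker B_{k+1}(v)$. By (3.7), the differential

$$D\Theta:(\dot v,\dot y)\mapsto(\dot v,\ \dot y+Da(v)\dot v)$$

maps $T$ into itself. Also $(D\Theta-I)^2=0$. Its determinant on $T$ is therefore $1$, and $\Theta^*\omega=\omega$ on $T$.

Let $E$ be the set of $(v,y)\in\Gamma(M,h)$ with $\|y\|\le R$ and $(v,(\varphi+h+e_y)(v))\in A$. The area formula gives

$$\int\#\{v:(v,y)\in E\}\,dy=\int_E|\omega|=\int_{\Theta(E)}|\omega|=\int\#\{v:(v,y)\in\Theta(E)\}\,dy.$$

Every $(v,y)\in\Theta(E)$ satisfies $\|y\|\le R+C\|h\|$, $v\in Z(M,e_y)$ and $(v,(\varphi+e_y)(v))\in A$. Summing over $M\in\mathcal M$ and using (3.6), we obtain (3.4). $\square$

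**PROOF OF THEOREM 3.1.** Let $G$ be the intersection of the sets $G(\ell,\rho)$ over all rational $\rho$ and of the set $G(\mathbf 1\{\ell\ne0\},0)$. By Lemma 3.2, $\gamma(G)=1$. For each $h$, the function $t\mapsto\ell(\pi(th))$ is subanalytic. Put $r(h)=\infty$ if it vanishes for small $t$. Otherwise let $r(h)$ be its rational exponent in (S4). On $G$, the equality $r(h)=r<\infty$ is equivalent to $0<|c_r(h)|<\infty$, so $r(\cdot)$ is Borel measurable on $G$.

We first show that $r(\xi)$ almost surely takes one of finitely many values. Let $g_j(y)$ be the value of $\ell$ at the $j$th point of $K(y)$ in lexicographic order, and put $g_j(y)=0$ if there is no such point. Only finitely many $j$ are needed. Let $Q$ be the union of the finite sets of exponents which (S4) provides for the functions $(t,y)\mapsto g_j(ty)$.

Let $r\notin Q$ be rational, and choose $\varepsilon>0$ with $[r-\varepsilon,r+\varepsilon]\cap Q=\emptyset$. For $0<t<1$ put

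$$A_t=\{x\in S\times\mathbb R^q:\ t^{r+\varepsilon}\le|\ell(x)|\le t^{r-\varepsilon}\}.$$

For each $y$, the set $K(ty)\cap A_t$ is empty for all small $t$. Apply (3.4) with $th$, $tR$ and $A_t$, and divide by $t^m$. This gives

$$\operatorname{Leb}\{y:\ \|y\|\le R,\ \pi(t(h+e_y))\in A_t\}\le\int_{\|y\|\le R+C\|h\|}\#\big(K(ty)\cap A_t\big)\,dy .$$

The right-hand side tends to $0$ as $t\downarrow0$, by bounded convergence. If $r(h+e_y)=r$, then $\pi(t(h+e_y))\in A_t$ for all small $t$. By Fatou's lemma, the set of such $y$ is null. By (F), $P\{r(\xi)=r\}=0$. Hence $r(\xi)\in Q\cup\{\infty\}$ almost surely.

If $r(\xi)=\infty$ almost surely, then (3.3) for the function $\mathbf 1\{\ell\neq0\}$ and $\rho=0$ gives $P\{\ell_n\ne0\}\to0$. This is alternative (i). Otherwise let $\rho$ be the least element of $Q$ with $P\{r(\xi)=\rho\}>0$, and put $\alpha=\rho/2$. Then $c=c_\rho$ is almost surely finite and is nonzero with positive probability, and (3.3) gives (3.2).

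It remains to prove absolute continuity when $\rho\ne0$. Fix $h_0$ and let

$$\tilde c(y)=\lim_{t\downarrow0}t^{-\rho}\ell(\pi(t(h_0+e_y))).$$

This function is subanalytic on the set where it is finite. We claim that $\nabla\tilde c\ne0$ almost everywhere on $\{0<|\tilde c|<\infty\}$.

If not, then by (S2), $\tilde c$ equals a constant $\kappa\neq0$ on a closed ball $B$ of positive radius. We may take $B$ to consist of stable points, in the sense of the proof of Lemma 3.2. By compactness, the convergence to $\kappa$ is uniform on $B$, and $\bar v(t(h_0+e_y))$ is continuous in $y\in B$ for all small $t$. Let $y_0$ be the centre of $B$, put $h=h_0+e_{y_0}$, and take $s>1$ close to $1$. Lemma 3.1 with $\eta=(s-1)h$ gives points $y_t\in B$ such that

$$\pi(tsh)=\pi(t(h_0+e_{y_t})).$$

Apply $\ell$, divide by $t^\rho$ and let $t\downarrow0$. We get $s^\rho\kappa=\kappa$, a contradiction.

It follows from the claim that the preimage under $\tilde c$ of any null subset of $\mathbb R\setminus\{0\}$ is null. Rule (F) completes the proof. $\square$

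**PROOF OF THEOREM 3.2.** The vectors $a$ for which $a'\ell_n$ converges in probability to a constant form a linear space $L$. The constant is linear in $a$, so it equals $a'b$ for some $b\in\mathbb R^p$.

Apply Theorem 3.1 to $a'(\ell-b)$. Let $\alpha(a)$ be the resulting exponent, with $\alpha(a)=\infty$ in case (i). Whenever $\alpha(a)$ is finite, the corresponding limit is nondegenerate. For $\alpha(a)\neq0$ this is part of Theorem 3.1. For $\alpha(a)=0$, a degenerate limit would mean that $a\in L$, and the limit would then be zero, which is excluded.

For real $\beta$, the set $L_\beta=\{a:\alpha(a)\ge\beta\}$ consists of the vectors $a$ for which $n^\beta a'(\ell_n-b)$ is bounded in probability. It is therefore a linear space, and so is $L_\infty=\{a:\alpha(a)=\infty\}$. These spaces are nested, so $\alpha(\cdot)$ takes finitely many values. Choose an orthonormal basis adapted to them, ordered so that $\alpha_j=\alpha(a_j)$ is nondecreasing, and let $d$ be the number of finite $\alpha_j$. A nonzero combination of basis vectors having a common exponent has that same exponent. Theorem 3.1 gives the asserted convergence, with $\nu$ the law of $(c_1(\xi),\dots,c_d(\xi))$, where $c_j$ now denotes the function (3.1) belonging to $a_j$.

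Suppose that $\sum_j\beta_jc_j(\xi)=\beta_0$ almost surely. By Lemma 3.2, there is a set of measure one, invariant under positive scaling, on which all the $c_j$ are finite and continuous. Sets of measure one are dense in $\mathcal H$, so the identity holds at every point $h$ of this set. Replacing $h$ by $sh$ gives

$$\sum_js^{2\alpha_j}\beta_jc_j(h)=\beta_0,\qquad s>0 .$$

Distinct powers of $s$ are linearly independent. Hence, for each $\alpha$, the sum $\sum_{\alpha_j=\alpha}\beta_jc_j(\xi)$ is almost surely constant. This sum is the limit associated with the vector $\sum_{\alpha_j=\alpha}\beta_ja_j$, which must therefore vanish. Thus $\beta_1=\dots=\beta_d=0$, and $\nu$ is not carried by a hyperplane.

Finally, if $\ell_n$ converges in probability to a constant vector, then $L=\mathbb R^p$ and the last assertion follows. $\square$

## 4. Discussion, applications and examples

With $S$ compact and subanalytic, Assumption A.2 holds in each of the following cases.

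- Least squares with a jointly analytic regression function, bounded covariates and a response with finite fourth moment. This includes networks with the hyperbolic tangent activation.
- Gaussian likelihood with an analytic covariance matrix which is positive definite on $S$, and observations with finite fourth moments. This includes factor analysis.
- Maximum likelihood on a finite sample space, with analytic cell probabilities that are positive on $S$. This includes latent class models.

The model may be misspecified or overparameterized, and the true solution may lie at any singularity of $S$.

Consider first an ordinary program with a unique solution $v_0$. The uniform law of large numbers gives $\bar v_n\to v_0$, so Theorem 3.2 holds for $\bar v_n$ with $b=v_0$ and positive exponents. If $n^{1/2}(\bar v_n-v_0)$ is bounded in probability, then all the exponents are at least $1/2$, and this sequence converges in distribution. Boundedness holds under the Mangasarian–Fromovitz and second-order conditions [Shapiro (1989), Lemma 3.3]. For analytic data, then, the limit exists without the further uniqueness hypothesis in Theorem 3.3 of that paper. Theorem 3.2 also gives limits in the directions in which the $n^{1/2}$-limit vanishes.

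The limit need not be a function of the gradient of $\psi_n$ at $v_0$. Let $z=(z^{(1)},z^{(2)})$ be standard normal and take

$$S=\{v\in[-1,1]^2:\ v_1^2=v_2^2\},\qquad f(z,v)=\tfrac12v_1^2-z^{(1)}v_1+z^{(2)}v_1v_2 .$$

Minimizing on each of the two lines gives

$$n^{1/2}\bar v_n\Rightarrow(Y_1,\ -Y_1\operatorname{sign}Y_2),$$

where $Y_1$ and $Y_2$ are the limits of the two normalized sample means. The gradient at $v_0=0$ involves $Y_1$ only. The choice of line is made by the sample Hessian.

Every positive rational exponent occurs. Let $z$ be standard normal, let $f(z,v)=(z-v_1)^2$, and let $S=\{v\in[0,1]^2:v_2^{\,i}=v_1^{\,j}\}$ for positive integers $i,j$. Then $n^{j/(2i)}\bar v_{n,2}\Rightarrow Y_+^{j/i}$, with $Y$ standard normal.

We turn to Lagrange multipliers. Suppose that the objective and finitely many constraint functions, deterministic or given by expectations, satisfy Assumption A.2. Append these functions and their gradients to the components of $f$. By Cauchy's estimates, Assumption A.2 continues to hold on a smaller $\Omega$. Let $\bar\lambda_n$ be the Kuhn–Tucker multiplier vector of least norm at $\bar v_n$, with $\bar\lambda_n=0$ if there is none. It is a subanalytic function of $(\bar v_n,\psi_n(\bar v_n))$. Theorem 3.2 therefore applies jointly to $\bar v_n$, $\bar\lambda_n$ and the optimal value, with no constraint qualification.

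For example, minimize $-v$ over $[0,1]$ subject to $v^2\le\bar z_n$, where $\bar z_n$ is the mean of $n$ standard normal variables. On the event $0<\bar z_n<1$ we have $\bar v_n=\bar z_n^{1/2}$ and $\bar\lambda_n=\frac12\bar z_n^{-1/2}$. The exponents are $1/4$ and $-1/4$.

Next let $S_0$ and $S_1$ be two hypotheses satisfying Assumption A.1, and let $f$ be a real loss satisfying Assumption A.2 on their union. Consider

$$T_n=\min_{v\in S_0}\psi_n(v)-\min_{v\in S_1}\psi_n(v).$$

Take the program on $S_0\times S_1$ with integrand $(f(z,v),f(z,v'))$ and $\Phi=w_1+w_2$. Then $T_n=\ell_n$ for $\ell=w_1-w_2$. If the two population minima are equal, then $T_n\to0$ in probability. By Theorem 3.1, either $T_n=0$ with probability tending to $1$, or $n^\alpha T_n$ has a nondegenerate limit for some rational $\alpha>0$, with a density away from $0$. This covers singular information, unidentified parameters and hypotheses that are tangent to any order.

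The next result relates the true excess loss of $\bar v_n$ to its apparent gain in the sample. In regular problems, and in the models treated by Watanabe (2009), the two are asymptotically equal. In general their ratio is determined by the rate.

**THEOREM 4.1.** *Consider an ordinary program satisfying Assumptions A.1 and A.2. Let $v_0$ solve $(\mathcal P_0)$, and suppose that $f(z,v)=f(z,v_0)$ almost surely for every other solution $v$. Put*

$$R_n=\varphi(\bar v_n)-\varphi(v_0),\qquad D_n=\psi_n(v_0)-\psi_n(\bar v_n).$$

*Then either $R_n=D_n=0$ with probability tending to $1$, or there are a rational $\alpha>1/2$ and a nondegenerate random variable $V\ge0$ such that*

$$n^\alpha(R_n,\ D_n)\Rightarrow\big(V,\ V/(2\alpha-1)\big).$$

**PROOF.** Append $f(z,v_0)$ to $f$ as a second component, so that both statistics have the form $\ell_n$. Fix an element of $\mathcal H$ with first component $h$. Let $R(t)$ and $D(t)$ be the two statistics for the criterion $\varphi+th$. Then

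$$D(t)/t=\max_{v\in S}\{h(v_0)-h(v)-\tau[\varphi(v)-\varphi(v_0)]\},\qquad\tau=1/t .$$

The right-hand side is convex in $\tau$, with subgradient $-R(1/\tau)$. By hypothesis $h$ is constant on the optimal set of $(\mathcal P_0)$, so the right-hand side tends to $0$ as $\tau\to\infty$. Therefore

$$D(t)=t\int_0^tR(s)s^{-2}\,ds .$$

If $R(t)$ vanishes for small $t$, so does $D(t)$. If $R(t)\sim ct^r$ with $c>0$, then finiteness of the integral forces $r>1$, and $D(t)\sim ct^r/(r-1)$. The result follows from Theorem 3.1 and formula (3.1). $\square$

Analyticity cannot be replaced by infinite differentiability. Let $S=\{0\}\cup\{4^{-j}:j\ge0\}$, which is the zero set of a $C^\infty$ function, and let $f(z,v)=(z-v)^2$ with $z$ standard normal. Sets without an approximating cone are also discussed by Geyer (1994). Fix $s>0$. Along $n=\lceil s^216^j\rceil$, the variable $n^{1/2}\bar v_n$ converges in distribution to the point of $\{0\}\cup\{s4^i:i\in\mathbb Z\}$ nearest to a standard normal variable $Y$. This law has an atom of mass $P\{5s/8<Y<5s/2\}$, and that mass takes uncountably many values as $s$ varies. The laws are therefore not all of one type. By the convergence of types theorem, no affine normalization of $\bar v_n$ has a nondegenerate limit.

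Three limitations should be noted. First, Assumption A.2 excludes losses with kinks that depend on the observation, such as least absolute deviations. It also excludes Gaussian location mixtures, for which the complex neighbourhood cannot be chosen independently of $z$. Second, the exponents and limits are characterized by (3.1), but we give no closed form for them. Third, the convergence holds for a fixed distribution and is not claimed to be uniform over distributions. What the theorems do establish, for the whole analytic class, is the existence of a limit law at a power rate. This is the starting point of methods such as subsampling with an unknown rate [Bertail, Politis and Romano (1999)], where it has had to be assumed or verified model by model.
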